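# A Bernstein–von Mises Theorem for Penalized Empirical Likelihood with $e^{o(n)}$ Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Tang and Zhu state a Bernstein–von Mises theorem for empirical likelihood with penalized Lagrange multipliers. It allows $r$ moment conditions with at most $\log r\ll n^{1/3}$, and its center is biased. We obtain the Gaussian limit for $\log r=o(n)$, with an asymptotically unbiased center and credible sets of asymptotically exact coverage. This range cannot be enlarged to $\log r=O(n)$. Our only change to the posterior is to lift the penalty from a small set of multipliers, chosen by randomized screening of the Jacobian. No sample splitting or minimal signal condition is used.

We also prove that a change is necessary. The hypotheses of the earlier theorem cannot hold together, and in its tuning range the original posterior is asymptotically uniform on a polytope. More generally, when $r/n\to\infty$, one Gaussian model defeats every pseudo-likelihood that depends only on the values of the moment functions at the current parameter. If its posterior is asymptotically Gaussian on a scale of smaller order than $\{n^{-1}\log(r/n)\}^{1/2}$, its credible intervals have coverage tending to zero.

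## 1 Introduction

Empirical likelihood (EL; Owen, 2001) turns a set of moment conditions into a likelihood. With a fixed number $r$ of conditions, it gives efficient estimators and chi-square calibrated tests (Qin and Lawless, 1994). When $r$ exceeds the sample size $n$, its constraints typically have no solution and must be regularized.

Shi (2016) relaxes the constraints to inequalities, then selects moments greedily and corrects the bias. Chang, Tang and Wu (2018) penalize the Lagrange multiplier. Chang et al. (2021) use the Jacobian to project the moments onto a low-dimensional space. Outside EL, Belloni et al. (2012) estimate optimal instruments by the Lasso, with or without sample splitting, and Belloni et al. (2018) develop regularized generalized method of moments (GMM). These works concern frequentist procedures.

Posteriors built from moment conditions are studied by Lazar (2003), Chernozhukov and Hong (2003) and Chib et al. (2018). The Bernstein–von Mises (BvM) theorems of Li and Jiang (2016) and Chib et al. (2022) let $r$ grow more slowly than $n$. The closest work to ours is Chang, Tang and Zhu (2024), hereafter CTZ, who introduce Bayesian penalized EL (BPEL) for $r\gg n$. Their Theorem 2 asserts that the posterior is close in total variation to a Gaussian law, whose precision is the information in the selected moments. It requires $\log r\ll n^{(\gamma-2)/(3\gamma)}$, where $\gamma>4$ is the number of finite moments, and several conditions on the random multiplier. We know of no other BvM theorem for EL with $r\gg n$.

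This paper makes three contributions.

1. We determine the limit of the BPEL posterior in the tuning range of CTZ. It is uniform, and the set of selected moments is empty. The hypotheses of their Theorem 2 are therefore incompatible (Proposition 1).
2. We show that no other penalty or tuning sequence gives a calibrated BvM theorem in general. The obstruction applies to every criterion computed from the moment values alone, and it begins exactly when $r/n\to\infty$ (Theorem 1).
3. We prove the BvM theorem for $\log r=o(n)$ once the penalty is lifted from a screened set of multipliers. The conditions on the random multiplier and the bias both disappear. The posterior is asymptotically at least as precise as one based on any moderately small subset of the moments (Theorem 2 and Corollary 1).

Section 2 defines the posteriors, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplementary material.

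*Notation.* Write $[r]=\{1,\dots,r\}$, and let $\mathbb E_n$ be the sample average. We use $|\cdot|_q$ for vector norms, $|\cdot|_\infty$ for the largest absolute entry of a matrix, and $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms. The order $\succeq$ is the positive semidefinite order, and $\mathcal D_{\rm TV}$ is the total variation distance. We write $a_n\ll b_n$ if $a_n/b_n\to0$, and "w.p.a.1" for "with probability approaching one". Throughout,
$$\alpha_n=\{n^{-1}\log(r\vee n)\}^{1/2}.$$

## 2 Methodology

### 2.1 Penalized Empirical Likelihood

Let $x_1,\dots,x_n$ be independent and identically distributed. Let $\Theta\subset\mathbb R^p$ be a fixed compact convex set with a fixed interior point $\theta_0$. The estimating function $g=(g_1,\dots,g_r)^\top$ satisfies $\mathbb E\,g(x_i;\theta_0)=0$. Both $g$ and the law of $x_i$ may depend on $n$. Write
$$\bar g(\theta)=\mathbb E_n\,g(x_i;\theta),\qquad \hat\Gamma(\theta)=\nabla_\theta\bar g(\theta),\qquad \hat V(\theta)=\mathbb E_n\{g(x_i;\theta)g(x_i;\theta)^\top\},$$
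and let $\Gamma=\mathbb E\,\hat\Gamma(\theta_0)$ and $V=\mathbb E\,\hat V(\theta_0)$. Index sets as subscripts select rows of $g$ and $\Gamma$ and blocks of $V$, with $V_{\mathcal S}=V_{\mathcal S\mathcal S}$. The information in the moments $\mathcal S\subset[r]$ is
$$H_{\mathcal S}=\Gamma_{\mathcal S}^\top V_{\mathcal S}^{-1}\Gamma_{\mathcal S},\qquad H_\emptyset=0 .$$

We consider penalties such that, for a constant $K_0>0$,
$$P_\nu(t)\ge\nu t\quad(t\ge0),\qquad P_\nu(t)\le \nu t+K_0t^2\quad(0\le t\le K_0^{-1}).\tag{1}$$
This covers the $L_1$ penalty and the convex penalties of Theorem 2 of CTZ, normalized so that $P_\nu(0)=0$ and $P_\nu'(0^+)=\nu$.

Fix an open interval $\mathcal V\subset(-1,\infty)$ containing zero. Call $\lambda\in\mathbb R^r$ admissible at $\theta$ if $\lambda^\top g(x_i;\theta)\in\mathcal V$ for all $i$. For a set $\mathcal S$ of unpenalized coordinates, define
$$L_{\mathcal S}(\theta)=\sup_{\lambda\text{ admissible}}\bigg[\sum_{i=1}^n\log\{1+\lambda^\top g(x_i;\theta)\}-n\sum_{j\notin\mathcal S}P_\nu(|\lambda_j|)\bigg]\in[0,\infty].\tag{2}$$
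For $g$ continuous in $\theta$, this function is lower semicontinuous and so has a minimizer on $\Theta$.

### 2.2 Bayesian Penalized Empirical Likelihood

Given a prior density $\pi_0$, let $\Pi_{\mathcal S}$ be the law on $\Theta$ with density proportional to
$$\pi_0(\theta)\exp\{-L_{\mathcal S}(\theta)\}.\tag{3}$$
It is defined arbitrarily if (3) integrates to zero. The BPEL posterior of CTZ is $\Pi_\emptyset$.

We propose $\Pi_{\hat{\mathcal S}}$, with $\hat{\mathcal S}$ defined below. The unpenalized moments give the posterior its curvature near $\theta_0$. The penalized moments exclude distant parameter values, which $\hat{\mathcal S}$ alone need not do. For a convex penalty, (2) remains a concave maximization, and the samplers of CTZ can be run on (3).

### 2.3 Screening Algorithm

Let $\tilde\theta$ be a pilot estimator, such as one draw from $\Pi_\emptyset$. Put $\tilde\Gamma=\hat\Gamma(\tilde\theta)$ and $\tilde V=\hat V(\tilde\theta)$. For $j\notin\mathcal S$, define
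$$\hat d_j(\mathcal S)=\big|\tilde\Gamma_j-\tilde V_{j\mathcal S}\tilde V_{\mathcal S}^{-1}\tilde\Gamma_{\mathcal S}\big|_2 ,\tag{4}$$
using the Moore–Penrose inverse if necessary.

> **Algorithm 1.** *Input:* the pilot $\tilde\theta$ and a level $\tau>0$. Set $\hat{\mathcal S}_0=\emptyset$. For $k=1,2,\dots$:
>
> 1. Draw $\tau_k$ uniformly from $(\tau,2\tau)$, independently of everything else.
> 2. Form $\hat{\mathcal S}_k$ by adding to $\hat{\mathcal S}_{k-1}$ every $j\notin\hat{\mathcal S}_{k-1}$ with $\hat d_j(\hat{\mathcal S}_{k-1})>\tau_k$.
> 3. If nothing was added, stop.
>
> *Output:* the final set $\hat{\mathcal S}$.

The random thresholds make $\hat{\mathcal S}$ agree w.p.a.1 with a set that does not depend on the data. This is why the same observations can serve for both selection and inference.

Each ingredient has precedents. The population version of (4) vanishes exactly when a moment is redundant in the sense of Breusch et al. (1999). Shi (2016) selects moments greedily after a relaxed-EL pilot, and Cheng and Liao (2015) let penalty weights reflect the information in each moment. Adding all coordinates above a threshold follows Donoho et al. (2012). Randomizing a threshold to make the output reproducible is an idea from Impagliazzo et al. (2022).

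## 3 Theoretical Analysis

We use the following conditions, in which $K_1,\dots,K_5$ are positive constants.

**Condition 1.** $|\mathbb E\,g(x_i;\theta)|_\infty\ge K_1|\theta-\theta_0|_2$ for all $\theta\in\Theta$.

**Condition 2.**
(a) $\sup_{\theta}\max_j\mathbb E\,g_j^4(x_i;\theta)\le K_2$ and $\sup_\theta\max_j\mathbb E_n\,g_j^4(x_i;\theta)=O_{\rm p}(1)$.

(b) The eigenvalues of $V$ lie in $[K_3,K_4]$.

(c) Each $g_j$ is twice continuously differentiable in $\theta$. The sample second moments of its first and second partial derivatives are $O_{\rm p}(1)$ uniformly in $j$ and $\theta$. Moreover, $\max_j\mathbb E|\nabla_\theta g_j(x_i;\theta_0)|_2^2\le K_2$.

**Condition 3.** For some $\ell_n\to\infty$, we have $\|\Gamma_{\mathcal F}\|_{\rm F}^2\le K_5$ whenever $|\mathcal F|\le\ell_n$.

**Condition 4.** The prior density $\pi_0$ is continuous on $\Theta$, and $\pi_0(\theta_0)>0$.

Section A compares these with the conditions of CTZ and gives a model that satisfies them for arbitrarily large $r$.

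### 3.1 Properties of the Fully Penalized Posterior

Let $\mathcal K=\{t\in\mathbb R^p:|\Gamma t|_\infty\le1\}$.

**Proposition 1.** *Let $P_\nu$ satisfy (1), with $\alpha_n\ll\nu\ll1$.*

*(i) Under Condition 2(a), w.p.a.1 the only maximizing multiplier at any minimizer of $L_\emptyset$ is $\lambda=0$.*

*(ii) Under Conditions 1, 2(a), 2(c) and 4,*
$$\mathcal D_{\rm TV}\{\Pi_\emptyset,\ {\rm Uniform}(\theta_0+\nu\mathcal K)\}\to0\quad\text{in probability.}$$
*There is a constant $c_p>0$, depending only on $p$, such that w.p.a.1 $\Pi_\emptyset$ is at total variation distance at least $c_p$ from every Gaussian law.*

Theorem 2 of CTZ assumes $\ell_n\alpha_n\ll\nu\ll1$. By part (i), their selected set $\mathcal R_n$, the support of the maximizing multiplier, is then empty w.p.a.1. Their Condition 5(c) requires the Jacobian rows indexed by $\mathcal R_n$ to have rank $p$. Hence the hypotheses of that theorem cannot all hold.

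Part (ii) shows that deleting the offending condition does not help, since the conclusion itself fails. A similar uniform limit arises in approximate Bayesian computation with a large tolerance (Frazier et al., 2018).

### 3.2 Limits of Pointwise Criteria

One might hope that a smaller $\nu$ or another penalty would succeed. Let $G(\theta)$ be the $n\times r$ matrix with rows $g(x_i;\theta)^\top$. A *pointwise criterion* is a Borel function $\mathcal C_n:\mathbb R^{n\times r}\to[0,\infty)$. Its posterior has density proportional to $\pi_0(\theta)\,\mathcal C_n\{G(\theta)\}$. Examples include EL, exponentially tilted EL, relaxed EL, GMM with fixed or continuously updated weights, and BPEL with any penalty and any nonrandom $\nu$.

Consider the model with $\Theta=[-1,1]$, $x_i=(y_i,z_i)\in\mathbb R^r\times\mathbb R^r$ and
$$g(x_i;\theta)=y_i\cos\theta+z_i\sin\theta.\tag{5}$$
Under $\mathbb P_j$, let $y_i\sim\mathcal N(0,I_r)$ and $z_i\sim\mathcal N(e_j,I_r)$ be independent, where $e_j$ is the $j$th unit vector. Then $\theta_0=0$, $V=I_r$ and $\Gamma=e_j$. One moment is informative, and its index is unknown. Put $\bar{\mathbb P}=r^{-1}\sum_j\mathbb P_j$.

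**Theorem 1.** *Let $r/n\to\infty$, and let $w_n>0$ satisfy $w_n\to0$ and $nw_n^2\ll\log(r/n)$. Let $\Pi_n$ be the posterior of any pointwise criterion, with a prior satisfying Condition 4. Suppose that, under $\bar{\mathbb P}$,*
$$\mathcal D_{\rm TV}\{\Pi_n,\ \mathcal N(\check\theta_n,\check\sigma_n^2w_n^2)\}\to0\quad\text{in probability}$$
*for statistics $\check\theta_n$ and $\check\sigma_n>0$ with $\check\sigma_n+\check\sigma_n^{-1}=O_{\rm p}(1)$. Then $|\check\theta_n-\theta_0|/w_n\to\infty$ in probability. In particular, the coverage of an equal-tailed credible interval of any fixed level tends to zero.*

If $\mathcal C_n$ is invariant under relabeling of the moments, the posterior has the same distribution under every $\mathbb P_j$, so the averaging over $j$ is immaterial.

Both thresholds in Theorem 1 are sharp, as Section C shows. For $r=O(n)$, a pointwise criterion gives a Gaussian posterior of scale $n^{-1/2}$ with a root-$n$ consistent center. For $r\ge n^{1+\epsilon}$, every scale with $\{n^{-1}\log(r/n)\}^{1/2}\ll w_n\ll1$ is attained with center $\theta_0$.

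### 3.3 Properties of the Screened Posterior

Algorithm 1 escapes Theorem 1 because it uses the Jacobian. We assume that the tuning parameters satisfy
$$\ell_n^{-1/2}\ll\tau\ll1\qquad\text{and}\qquad \alpha_n+\tau^{-1}n^{-1/2}\ll\nu\ll\tau^7.\tag{6}$$
Let $\hat\theta_n$ be any minimizer of $L_{\hat{\mathcal S}}$, and put
$$\hat H=\hat\Gamma_{\hat{\mathcal S}}(\hat\theta_n)^\top\,\hat V_{\hat{\mathcal S}}^{-1}(\hat\theta_n)\,\hat\Gamma_{\hat{\mathcal S}}(\hat\theta_n).$$
This is the precision matrix of CTZ, with $\hat{\mathcal S}$ in place of $\mathcal R_n$.

**Theorem 2.** *Assume Conditions 1–4, (1) and (6), and let $|\tilde\theta-\theta_0|_2=O_{\rm p}(\nu)$. Then:*

*(i) $\mathcal D_{\rm TV}\{\Pi_{\hat{\mathcal S}},\ \mathcal N(\hat\theta_n,n^{-1}\hat H^{-1})\}\to0$ in probability.*

*(ii) $n^{1/2}\hat H^{1/2}(\hat\theta_n-\theta_0)\to\mathcal N(0,I_p)$ in distribution, and w.p.a.1 the eigenvalues of $\hat H$ are bounded away from zero and infinity.*

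*(iii) Simultaneously for all $\mathcal F\subset[r]$,*
$$\hat H\succeq H_{\mathcal F}-\{4K_3^{-1}\tau^2|\mathcal F|+o_{\rm p}(1)\}I_p .$$
*If some set of $o(\tau^{-2})$ moments has information $\Gamma^\top V^{-1}\Gamma+o(1)$, then $\hat H=\Gamma^\top V^{-1}\Gamma+o_{\rm p}(1)$, the efficient information in all $r$ moments.*

By Proposition 1, a draw from $\Pi_\emptyset$ is a valid pilot.

For $r\ge n$, every triple $(r,\ell_n,\nu)$ allowed in Theorem 2 of CTZ satisfies (6), for any $\tau$ with $\ell_n^{-1/2}\ll\tau\ll1$. Indeed, they assume $\ell_n\alpha_n\ll\nu\ll\ell_n^{-7/2}n^{-1/\gamma}$.

More generally, (6) can be met whenever $\log r=o(n)$, by letting $\tau\to0$ slowly. If $\|\Gamma\|_{\rm F}$ is bounded, one may take $\tau=\alpha_n^{1/16}$ and $\nu=\alpha_n^{1/2}$. Section A shows that no procedure covers the range $\log r=O(n)$.

**Corollary 1.** *Under the assumptions of Theorem 2, the mean $\bar\theta$ and covariance $\bar\Sigma$ of $\Pi_{\hat{\mathcal S}}$ satisfy $\bar\theta=\hat\theta_n+o_{\rm p}(n^{-1/2})$ and $n\bar\Sigma=\hat H^{-1}+o_{\rm p}(1)$. For $a\in(0,1)$, the set*
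$$\{\theta:(\theta-\bar\theta)^\top\bar\Sigma^{-1}(\theta-\bar\theta)\le\chi^2_{p,1-a}\}$$
*has posterior probability $1-a+o_{\rm p}(1)$ and frequentist coverage $1-a+o(1)$.*

## 4 Discussion

A penalty large enough to silence all the noisy moments at $\theta_0$ also silences the informative ones nearby. Theorem 1 shows that the difficulty goes beyond penalties: no function of the moment values alone overcomes it. Theorem 2 shows that one screening of the Jacobian is enough.

Our results are asymptotic, and we report no numerical study. They do not affect the convergence theorems of CTZ for their samplers. Nor does Proposition 1 describe their experiments, which use values of $\nu$ smaller than $\alpha_n$.

We have not optimized the exponent 7 in (6). We also do not treat a growing parameter dimension or nonsmooth estimating functions.

---

# Supplementary Material

Below, $C$ is a positive constant that may change from line to line, and $\delta_\theta=|\theta-\theta_0|_2$. The lemmas are proved in Section F.

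## A Discussion of the Technical Conditions

**Comparison with CTZ.** Since $\Theta$ is bounded, Condition 1 is equivalent to their Condition 1, up to the constant. Condition 2 follows from their Condition 2, except for the last bound in (c). That bound is the population counterpart of their bound on the sample gradient. It and the convexity of $\Theta$, which permits Taylor expansion along segments, are our only additions.

Condition 3 is the upper bound in their Condition 3, and Condition 4 is weaker than their Condition 6. We do not use the lower bound in their Condition 3, their Conditions 4 and 5, or their bound on the number of large sample moments.

**Examples.** Take the linear instrumental variable design in Section 3.1 of CTZ, with independent random signs as instruments. Then $V$ is a multiple of $I_r$, and $\Gamma$ has rank two and four nonzero rows. The absolute values of $g_j$ and of its derivatives do not depend on $j$. Conditions 1–3 therefore hold for every $r\ge4$.

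They also hold in the Gaussian model (5) when $\log r=O(n^{1/2})$. Indeed, by Gaussian concentration, the largest $L_4$-norm among $r$ standard Gaussian vectors in $\mathbb R^n$ is $O_{\rm p}\{n^{1/4}+(\log r)^{1/2}\}$. Thus Theorems 1 and 2 apply to a common model.

**The range $\log r=O(n)$ is unattainable.** Take $r=5^n$ and $g$ as in (5). Let all coordinates of $y_i$ and $z_i$ be independent signs with mean zero, except that for one index $J$,
$$\mathbb E\,y_{iJ}=-\tfrac12\sin\theta_0,\qquad \mathbb E\,z_{iJ}=\tfrac12\cos\theta_0 .$$
Then $\mathbb E\,g(x_i;\theta)=\frac12e_J\sin(\theta-\theta_0)$, and $V$ is diagonal with entries in $[3/4,1]$. Conditions 1–3 hold.

Now draw $J$ uniformly from $[r]$. The likelihood ratio against fair signs is an average of $r$ independent variables, each with mean one and bounded by $4^n$. Its variance is at most $(4/5)^n$. The laws of the data for $\theta_0=0$ and $\theta_0=1/2$ therefore merge in total variation. No estimator is consistent at both values uniformly in $J$.

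## B Proof of Proposition 1

We need two lemmas.

**Lemma 1.** *Under Condition 2(a), $|\bar g(\theta_0)|_\infty=O_{\rm p}(\alpha_n)$. If Conditions 1 and 2(c) also hold and $\alpha_n\to0$, then uniformly over $\Theta$,*
$$|\hat\Gamma(\theta)-\Gamma|_\infty+|\hat V(\theta)-V|_\infty\le O_{\rm p}(1)(\alpha_n+\delta_\theta),\tag{B.1}$$
$$|\bar g(\theta)-\bar g(\theta_0)-\Gamma(\theta-\theta_0)|_\infty\le O_{\rm p}(1)(\alpha_n+\delta_\theta)\delta_\theta,\tag{B.2}$$
$$|\bar g(\theta)|_\infty\ge K_1\delta_\theta-O_{\rm p}(\alpha_n).\tag{B.3}$$
*Moreover, for large $n$ and all $t\in\mathbb R^p$,*
$$K_1|t|_2/2\le|\Gamma t|_\infty\le K_2^{1/2}|t|_2.\tag{B.4}$$

**Lemma 2.** *Assume (1). Then $L_\emptyset(\theta)=0$ if and only if $|\bar g(\theta)|_\infty\le\nu$, and in that case $\lambda=0$ is the unique maximizer. Under Condition 2(a), w.p.a.1 and uniformly in $\theta$ and $\mathcal S$,*
$$L_{\mathcal S}(\theta)\ge n^{1/2}\max\{|\bar g(\theta)|_\infty-\nu,\ |\bar g_{\mathcal S}(\theta)|_\infty\}-O_{\rm p}(1).\tag{B.5}$$

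*Part (i).* Since $\alpha_n\ll\nu$, the lemmas give $L_\emptyset(\theta_0)=0$ w.p.a.1. As $L_\emptyset\ge0$, every minimizer is then a zero of $L_\emptyset$, and Lemma 2 applies.

*Part (ii).* Put $M=4/K_1$. By (B.3), w.p.a.1,
$$|\bar g(\theta)|_\infty-\nu\ge K_1\delta_\theta/2\qquad\text{whenever }\delta_\theta>M\nu.\tag{B.6}$$
Choose $\epsilon_n\to0$ with $\epsilon_n\gg\alpha_n/\nu+\nu$. By (B.2), w.p.a.1,
$$\sup_{|t|_2\le M}\big|\nu^{-1}\bar g(\theta_0+\nu t)-\Gamma t\big|_\infty\le\epsilon_n .$$
Let $q(t)=\pi_0(\theta_0+\nu t)\exp\{-L_\emptyset(\theta_0+\nu t)\}/\pi_0(\theta_0)$, with $q(t)=0$ if $\theta_0+\nu t\notin\Theta$. By (B.4), $\mathcal K$ lies between the centered balls of radii $K_2^{-1/2}$ and $M/2$. Lemma 2 gives the following bounds w.p.a.1.

- On $(1-\epsilon_n)\mathcal K$, we have $q=1+o(1)$ uniformly.
- On $(1+2\epsilon_n)\mathcal K\setminus(1-\epsilon_n)\mathcal K$, whose volume is $O(\epsilon_n)$, we have $q\le C$.
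- On the rest of $\{|t|_2\le M\}$, we have $q\le O_{\rm p}(1)\exp(-n^{1/2}\nu\epsilon_n)$.
- On $\{|t|_2>M\}$, we have $q\le O_{\rm p}(1)\exp(-K_1n^{1/2}\nu|t|_2/2)$.

Since $n^{1/2}\nu\epsilon_n\to\infty$, we obtain $\int|q-1_{\mathcal K}|=o_{\rm p}(1)$. Normalizing proves the uniform limit.

It remains to bound from below the distance between a uniform law and a Gaussian law. A degenerate Gaussian law is at distance one. Otherwise, after an affine map, the Gaussian law has the standard density $\varphi$, and the uniform density takes only the values $0$ and some $c>0$. Their $L_1$-distance is at least $\int\min(\varphi,|\varphi-c|)$. This is a positive continuous function of $c$, and it tends to one as $c\to0$ or $c\to\infty$. Its infimum is therefore positive. $\square$

## C Proof of Theorem 1

The key step is that a function smoothed by Gaussian noise is insensitive to shifts in most directions. Bounds of this type on influences are familiar in the analysis of Boolean functions; see Mossel et al. (2010). We need a version that holds uniformly over all level sets of an arbitrary function.

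**Lemma 3.** *Let $X$ and $\xi$ be independent standard Gaussian vectors in $\mathbb R^N$. Let $Y=\rho X+\sigma\xi$ with $\rho\ge1/2$ and $\sigma>0$, and let $u_1,\dots,u_r$ be orthonormal. For all Borel functions $f,c:\mathbb R^N\to\mathbb R$ and all $a,b\in\mathbb R$,*
$$\bigg|\frac1r\sum_{j=1}^r\mathbb P\big\{f(Y+(\rho a+b)u_j)<c(X+au_j)\big\}-\mathbb P\{f(Y)<c(X)\}\bigg|\le\frac{1+7|b|/\sigma}{r^{1/2}}\,e^{(|a|+2|b|)^2/2}.$$

*Step 1: the increments of the criterion are asymptotically stationary.* Write $w=w_n$, and identify $\mathbb R^{n\times r}$ with $\mathbb R^{nr}$. Let $u_j=n^{-1/2}\mathbf 1_ne_j^\top$. Under $\mathbb P_j$, for each fixed $\theta$, rotation invariance gives
$$G(\theta)=X+au_j,\qquad G(\theta+w)=Y+(\rho a+b)u_j,$$
where $(X,Y)$ is as in Lemma 3 and
$$\rho=\cos w,\qquad\sigma=\sin w,\qquad a=n^{1/2}\sin\theta,\qquad b=n^{1/2}\cos\theta\sin w.$$
The law of $(X,Y)$ does not depend on $\theta$. For fixed $K$ and $|\theta|\le Kw$, the bound in Lemma 3 is at most
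$$8(n/r)^{1/2}\exp\{(K+2)^2nw^2/2\}\to0 .$$

Put $\Lambda(t)=\mathcal C_n\{G(wt)\}$. For $I=[c_1,c_2)\subset(0,\infty)$, let $\mathcal A_t(I)$ be the event $c_1\Lambda(t)\le\Lambda(t+1)<c_2\Lambda(t)$. Apply Lemma 3 with $f=\mathcal C_n$ and with $c=c_1\mathcal C_n$ and $c=c_2\mathcal C_n$, and subtract. Uniformly over bounded $t$,
$$\bar{\mathbb P}\{\mathcal A_t(I)\}=\mu_n(I)+o(1),\qquad \mu_n(I)=\mathbb P\{\mathcal C_n(X)>0,\ \mathcal C_n(Y)/\mathcal C_n(X)\in I\}.\tag{C.1}$$
The measure $\mu_n$ has mass at most one and does not depend on $t$.

*Step 2: the increments of a Gaussian log-density are not stationary.* Fix $M\ge1$, and let
$$\mathcal E=\{|\check\theta_n|\le Mw,\ M^{-1}\le\check\sigma_n\le M\}.$$
Let $q_n$ be the posterior density of $\theta/w$, and let $\varphi_n$ be the density of $\mathcal N(\check\theta_n/w,\check\sigma_n^2)$. Fix $m\ge2M+2$. On $\mathcal E$, for $t\in[m,m+1]$,
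$$\log\frac{\varphi_n(t+1)}{\varphi_n(t)}=-\frac{t+1/2-\check\theta_n/w}{\check\sigma_n^2}\in\Big[-2M^2m,\ -\frac{m}{2M^2}\Big].$$

On $\mathcal E$, the density $\varphi_n$ is bounded below on $[m,m+2]$ by a positive constant. Since $\int|q_n-\varphi_n|=o_{\rm p}(1)$, we have $|\log(q_n/\varphi_n)|\le1/4$ on this interval, outside a set of Lebesgue measure $o_{\rm p}(1)$. Also, $\pi_0\{w(t+1)\}/\pi_0(wt)\to1$ uniformly there. Define
$$I_m=\big[\,e^{-2M^2m-1},\ e^{-m/(2M^2)+1}\,\big).$$
On $\mathcal E$, the event $\mathcal A_t(I_m)$ then occurs for all $t\in[m,m+1]$ outside a set of measure $o_{\rm p}(1)$. Fubini's theorem and (C.1) yield
$$\bar{\mathbb P}(\mathcal E)\le\int_m^{m+1}\bar{\mathbb P}\{\mathcal A_t(I_m)\}\,{\rm d}t+o(1)=\mu_n(I_m)+o(1).$$

For any $k$, we can choose $m_1,\dots,m_k$ so that the intervals $I_{m_1},\dots,I_{m_k}$ are disjoint. Summing gives $\limsup_n\bar{\mathbb P}(\mathcal E)\le1/k$. Hence $\bar{\mathbb P}(\mathcal E)\to0$ for every $M$. As $\check\sigma_n+\check\sigma_n^{-1}=O_{\rm p}(1)$, this proves that $|\check\theta_n|/w\to\infty$ in probability.

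The endpoints of an equal-tailed interval are $\check\theta_n+O_{\rm p}(w)$, so its coverage tends to zero. $\square$

**Sharpness.** Suppose that $r=O(n)$. The Gram matrix of the sample means $(\bar y,\bar z)$ is $(r/n)I_2+{\rm diag}(0,1)+O_{\rm p}(n^{-1/2})$. Diagonalizing it gives
$$|\bar g(\theta)|_2^2=A_n+B_n\sin^2(\theta-\check\theta_n),$$
where $A_n$ does not depend on $\theta$, $B_n=1+o_{\rm p}(1)$ and $\check\theta_n=O_{\rm p}(n^{-1/2})$. By dominated convergence, the criterion $\exp(-n|\bar g|_2^2/2)$ has the limiting posterior $\mathcal N(\check\theta_n,n^{-1})$.

For any $r$, we have $|\bar g(\theta)|_\infty=|\sin\theta|+O_{\rm p}(\alpha_n)$ uniformly. If $\alpha_n\ll w_n\ll1$, the criterion $\exp\{-|\bar g|_\infty^2/(2w_n^2)\}$ therefore has the limiting posterior $\mathcal N(0,w_n^2)$. When $r\ge n^{1+\epsilon}$, the rate $\alpha_n$ has the same order as $\{n^{-1}\log(r/n)\}^{1/2}$.

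## D Proof of Theorem 2

Let $d_j(\mathcal S)$ be (4) computed from $(\Gamma,V)$. Let $\mathcal S^*$ be the output of Algorithm 1 run with $d_j$ and the same thresholds. It is a function of the thresholds alone, so it is independent of the data.

Put $s=\lfloor4K_4K_5/(K_3\tau^2)\rfloor+1$. By (6),
$$s\ll\ell_n,\qquad s^3\alpha_n\to0,\qquad s^4n^{-1/2}\to0,\qquad\alpha_n+(s/n)^{1/2}\ll\nu.\tag{D.1}$$

**Lemma 4.** *Under the assumptions of Theorem 2, $\mathbb P(\hat{\mathcal S}=\mathcal S^*)\to1$. For large $n$ and all values of the thresholds, $|\mathcal S^*|\le s$, the set $\mathcal S^*$ contains $\{j:|\Gamma_j|_2>2\tau\}$, and*
$$H_{\mathcal F}-4K_3^{-1}\tau^2|\mathcal F|\,I_p\preceq H_{\mathcal S^*}\preceq\Gamma^\top V^{-1}\Gamma\qquad\text{for all }\mathcal F\subset[r].$$

We first replace $\hat{\mathcal S}$ by an arbitrary nonrandom sequence of sets $\mathcal S$ with
$$|\mathcal S|\le s,\qquad\mathcal S\supset\{j:|\Gamma_j|_2\ge K_1/2\}.\tag{D.2}$$
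By (B.4), for $t\ne0$ the maximum in $|\Gamma t|_\infty$ is attained in $\mathcal S$. Hence $|\Gamma_{\mathcal S}t|_\infty\ge K_1|t|_2/2$, and the eigenvalues of $H_{\mathcal S}$ lie in $[K_1^2/(4K_4),\,K_5/K_3]$.

Write $\theta_t=\theta_0+n^{-1/2}t$, and define
$$Z=n^{1/2}\bar g_{\mathcal S}(\theta_0),\qquad\Delta=-H_{\mathcal S}^{-1}\Gamma_{\mathcal S}^\top V_{\mathcal S}^{-1}Z,\qquad Q_0(t)=\tfrac12(t-\Delta)^\top H_{\mathcal S}(t-\Delta).$$
Computing second moments gives $|Z|_2=O_{\rm p}(s^{1/2})$ and $|\Delta|_2=O_{\rm p}(1)$. By (D.1), we can choose $T\gg s$ with
$$sT^2\alpha_n+sT^3n^{-1/2}\to0.\tag{D.3}$$

*Step 1: expansion for the unpenalized moments.* For $u\in\mathbb R^{|\mathcal S|}$, let
$$\phi_t(u)=\sum_{i=1}^n\log\{1+n^{-1/2}u^\top g_{\mathcal S}(x_i;\theta_t)\},\qquad \psi_t(u)=u^\top(Z+\Gamma_{\mathcal S}t)-\tfrac12u^\top V_{\mathcal S}u.$$
Let $L^0(t)$ be the supremum of $\phi_t$ over admissible $u$. Clearly $L_{\mathcal S}(\theta_t)\ge L^0(t)$.

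The maximizer of $\psi_t$ is $u_t=V_{\mathcal S}^{-1}(Z+\Gamma_{\mathcal S}t)$. There is a constant $C_1$ such that, w.p.a.1, $|u_t|_2+1\le C_1T$ for all $|t|_2\le T$. The following bounds are uniform over $|t|_2\le T$ and $|u|_2\le C_1T$.

Condition 2(a) gives $\sup_\theta\max_{i,j}|g_j(x_i;\theta)|=O_{\rm p}(n^{1/4})$. Since $|u|_1\le s^{1/2}|u|_2$,
$$\max_i|n^{-1/2}u^\top g_{\mathcal S}(x_i;\theta_t)|=O_{\rm p}(s^{1/2}Tn^{-1/4})=o_{\rm p}(1).$$
All these $u$ are therefore admissible w.p.a.1. By (B.1) and (D.3), $\|\hat V_{\mathcal S}(\theta_t)\|_2=O_{\rm p}(1)$. The Cauchy–Schwarz and Minkowski inequalities give
$$\mathbb E_n|u^\top g_{\mathcal S}|^3\le\{u^\top\hat V_{\mathcal S}(\theta_t)u\}^{1/2}\{\mathbb E_n|u^\top g_{\mathcal S}|^4\}^{1/2}\le O_{\rm p}(1)\,|u|_2|u|_1^2 .$$
We now use $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$, together with (B.1) and (B.2):
$$\begin{aligned}|\phi_t(u)-\psi_t(u)|&\le|u|_1\,|n^{1/2}\bar g_{\mathcal S}(\theta_t)-Z-\Gamma_{\mathcal S}t|_\infty+|u|_1^2\,|\hat V(\theta_t)-V|_\infty+n^{-1/2}\mathbb E_n|u^\top g_{\mathcal S}|^3\\&=O_{\rm p}(sT^2\alpha_n+sT^3n^{-1/2})=o_{\rm p}(1).\end{aligned}$$

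On the sphere $|u-u_t|_2=1$, we have $\psi_t(u)\le\psi_t(u_t)-K_3/2$. So, w.p.a.1, the concave function $\phi_t$ attains its supremum at a point $\hat u_t$ with $|\hat u_t-u_t|_2<1$. Completing the square in $\psi_t(u_t)$ gives
$$\sup_{|t|_2\le T}|L^0(t)-J_n-Q_0(t)|=o_{\rm p}(1),\tag{D.4}$$
where $J_n=\frac12Z^\top V_{\mathcal S}^{-1}Z-\frac12\Delta^\top H_{\mathcal S}\Delta=O_{\rm p}(s)$.

*Step 2: the penalized multipliers vanish locally.* Fix $M$, and let $|t|_2\le M$. Let $\hat\lambda$ equal $n^{-1/2}\hat u_t$ on $\mathcal S$ and zero elsewhere, so that $|\hat\lambda|_2=O_{\rm p}\{(s/n)^{1/2}\}$. Put
$$\eta=\mathbb E_n\frac{g(x_i;\theta_t)}{1+\hat\lambda^\top g(x_i;\theta_t)}.$$
The first-order condition gives $\eta_{\mathcal S}=0$. Uniformly in $j$ and $t$, w.p.a.1,
$$|\eta_j|\le|\bar g_j(\theta_t)|+2\{\mathbb E_ng_j^2(x_i;\theta_t)\}^{1/2}\{\hat\lambda^\top\hat V(\theta_t)\hat\lambda\}^{1/2}=O_{\rm p}\{\alpha_n+(s/n)^{1/2}\}=o_{\rm p}(\nu).$$
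By concavity, w.p.a.1 every admissible $\lambda$ satisfies
$$\sum_{i}\log\{1+\lambda^\top g(x_i;\theta_t)\}\le L^0(t)+n\eta^\top(\lambda-\hat\lambda)\le L^0(t)+n\nu\sum_{j\notin\mathcal S}|\lambda_j|.$$
With (1), this gives $L_{\mathcal S}(\theta_t)=L^0(t)$. Define $Q(t)=L_{\mathcal S}(\theta_t)-J_n$, with $Q(t)=\infty$ if $\theta_t\notin\Theta$. By (D.4), for every fixed $M$,
$$\sup_{|t|_2\le M}|Q(t)-Q_0(t)|=o_{\rm p}(1).\tag{D.5}$$

*Step 3: a global lower bound.* If $\delta_{\theta_t}\le4\nu/K_1$, then (B.2) gives
$$n^{1/2}|\bar g_{\mathcal S}(\theta_t)|_\infty\ge\{K_1/2-O_{\rm p}(\nu)\}|t|_2-|Z|_2 .$$
If $\delta_{\theta_t}>4\nu/K_1$, then (B.6) applies. In both cases, (B.5) yields $L_{\mathcal S}(\theta_t)\ge K_1|t|_2/4-O_{\rm p}(s^{1/2})$, uniformly and w.p.a.1.

Since $T\gg s$, it follows that w.p.a.1 $Q(t)\ge K_1|t|_2/8$ for all $|t|_2>T$. For $|t|_2\le T$, (D.4) gives $Q(t)\ge Q_0(t)-o_{\rm p}(1)$. As $Q_0$ grows quadratically, w.p.a.1,
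$$\min\{Q(t),Q_0(t)\}\ge K_1|t|_2/8-O_{\rm p}(1)\qquad\text{uniformly over }\mathbb R^p.\tag{D.6}$$

*Step 4: the posterior and the estimator.* We claim that
$$\int(1+|t|_2^2)\,\Big|\frac{\pi_0(\theta_t)}{\pi_0(\theta_0)}e^{-Q(t)}-e^{-Q_0(t)}\Big|\,{\rm d}t=o_{\rm p}(1).\tag{D.7}$$
The integral over $|t|_2\le M$ is $o_{\rm p}(1)$ by (D.5) and Condition 4. By (D.6), the remainder is at most
$$O_{\rm p}(1)\int_{|t|_2>M}(1+|t|_2^2)e^{-K_1|t|_2/8}\,{\rm d}t,$$
where the random factor does not depend on $M$. Letting $M\to\infty$ proves (D.7). Since $\int e^{-Q_0}$ is bounded away from zero, normalization gives
$$\mathcal D_{\rm TV}\{\Pi_{\mathcal S},\ \mathcal N(\theta_0+n^{-1/2}\Delta,\ n^{-1}H_{\mathcal S}^{-1})\}=o_{\rm p}(1).\tag{D.8}$$

Every minimizer $\hat t$ of $Q$ satisfies $Q(\hat t)\le Q(\Delta)=o_{\rm p}(1)$. So $\hat t=O_{\rm p}(1)$ by (D.6), and then $Q_0(\hat t)=o_{\rm p}(1)$ by (D.5). Thus, uniformly over the minimizers,
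$$n^{1/2}(\hat\theta_n-\theta_0)=\Delta+o_{\rm p}(1).\tag{D.9}$$
By (B.1), $\|\hat V_{\mathcal S}(\hat\theta_n)-V_{\mathcal S}\|_2+\|\hat\Gamma_{\mathcal S}(\hat\theta_n)-\Gamma_{\mathcal S}\|_2=O_{\rm p}(s\alpha_n)$. Hence
$$\hat H=H_{\mathcal S}+o_{\rm p}(1).\tag{D.10}$$
Equations (D.8)–(D.10) prove (i) for $\mathcal S$.

The vector $H_{\mathcal S}^{1/2}\Delta$ is $n^{-1/2}$ times a sum of $n$ independent, identically distributed, centered vectors. Each has covariance $I_p$ and fourth moment $O(s^2)=o(n)$. Lyapunov's theorem, (D.9) and (D.10) prove (ii) for $\mathcal S$.

*Step 5: the selected set.* These limits hold along every sequence satisfying (D.2), so they hold uniformly over such sets. By Lemma 4, $\mathcal S^*$ satisfies (D.2) for large $n$. Since $\mathcal S^*$ is independent of the data, conditioning on it proves the same limits for $\mathcal S=\mathcal S^*$.

Finally, $\hat{\mathcal S}=\mathcal S^*$ w.p.a.1, which proves (i) and (ii). Part (iii) follows from (D.10) and Lemma 4. $\square$

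## E Proof of Corollary 1

The weight $1+|t|_2^2$ in (D.7) gives convergence of the first two posterior moments:
$$n^{1/2}(\bar\theta-\theta_0)=\Delta+o_{\rm p}(1),\qquad n\bar\Sigma=H_{\mathcal S}^{-1}+o_{\rm p}(1).$$
Together with (D.9), (D.10) and Step 5, this proves the first two claims. The posterior probability of the ellipsoid then follows from Theorem 2(i), and its coverage from Theorem 2(ii). $\square$

## F Proofs of Auxiliary Lemmas

### F.1 Proof of Lemma 1

Suppose that $f_1,\dots,f_N$ satisfy $\max_m\mathbb Ef_m^2\le C$ and $B:=\max_m\mathbb E_nf_m^2=O_{\rm p}(1)$. Let $\varepsilon_i$ be independent random signs. For $v^2\ge8C/n$, the symmetrization inequality (Pollard, 1984, Section II.3) states that
$$\mathbb P\big(\max_m|\mathbb E_nf_m-\mathbb Ef_m|>v\big)\le4\,\mathbb P\big(\max_m|\mathbb E_n\{\varepsilon_if_m(x_i)\}|>v/4\big).$$
Given the data, Hoeffding's inequality bounds the last probability by $2N\exp\{-nv^2/(32B)\}$. Hence
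$$\max_m|\mathbb E_nf_m-\mathbb Ef_m|=O_{\rm p}[\{n^{-1}\log(2N)\}^{1/2}].\tag{F.1}$$

Apply (F.1) at $\theta_0$ to the functions $g_j$, $\partial g_j/\partial\theta_k$ and $g_jg_l$. This proves the first assertion, and (B.1) at $\theta_0$.

Integration along segments and Condition 2(c) show that each $g_j$ and its gradient are Lipschitz in $\theta$ in the empirical $L_2$-norm, with a common $O_{\rm p}(1)$ constant. The Cauchy–Schwarz inequality then gives (B.1) for all $\theta$. Integrating (B.1) gives (B.2).

Next, apply (F.1) to the $g_j(\cdot\,;\theta)$ with $\theta$ in an $n^{-1}$-net of $\Theta$ of size $O(n^p)$. Condition 1 gives (B.3) on the net, and the Lipschitz property extends it to $\Theta$.

The upper bound in (B.4) follows from Condition 2(c). For the lower bound, take any unit vectors $t_n$, and put $\theta=\theta_0+\alpha_n^{1/2}t_n$ in (B.2) and (B.3). This gives $|\Gamma t_n|_\infty\ge K_1-O_{\rm p}(\alpha_n^{1/2})$. The left side is nonrandom, so its lower limit is at least $K_1$. $\square$

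### F.2 Proof of Lemma 2

Suppose that $|\bar g(\theta)|_\infty\le\nu$. By $\log(1+x)\le x$ and (1), the objective defining $L_\emptyset(\theta)$ is at most $n\lambda^\top\bar g(\theta)-n\nu|\lambda|_1$, which is at most zero. The first bound is strict unless $\lambda^\top g(x_i;\theta)=0$ for all $i$. In that case, the second is strict unless $\lambda=0$.

If instead $|\bar g_j(\theta)|>\nu$ for some $j$, then by (1) a small multiple of $e_j$ of the appropriate sign makes the objective positive.

For (B.5), recall that $\sup_\theta\max_{i,j}|g_j(x_i;\theta)|=O_{\rm p}(n^{1/4})$. Thus w.p.a.1 every $\lambda=\pm n^{-1/2}e_j$ is admissible at every $\theta$, with $|\lambda^\top g(x_i;\theta)|\le1/2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$L_{\mathcal S}(\theta)\ge n^{1/2}|\bar g_j(\theta)|-\mathbb E_ng_j^2(x_i;\theta)-(n^{1/2}\nu+K_0)\,1\{j\notin\mathcal S\}.$$
Maximizing over $j$ proves (B.5). $\square$

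### F.3 Proof of Lemma 3

Let $\Psi(y,\kappa)=\mathbb P\{f(y+\sigma\xi)<\kappa\}$. This function is smooth in $y$, and its derivative in direction $u_j$ is
$$\sigma^{-1}\mathbb E\big[u_j^\top\xi\;1\{f(y+\sigma\xi)<\kappa\}\big].$$
Let $D_j(y)$ be the supremum over $\kappa$ of the absolute value of this derivative. By left continuity, rational $\kappa$ suffice, so $D_j$ is measurable. We first show that
$$\sum_{j=1}^rD_j^2(y)\le49\sigma^{-2}\qquad\text{for all }y.\tag{F.2}$$

Fix $y$, and let $U$ be the randomized probability integral transform of $f(y+\sigma\xi)$. Then $U$ is uniform on $(0,1)$, and the event $\{f(y+\sigma\xi)<\kappa\}$ coincides almost surely with $\{U<\Psi(y,\kappa)\}$.

For an interval $I$, put $m_j(I)=\mathbb E[u_j^\top\xi\,1\{U\in I\}]$. For every unit vector $v\in\mathbb R^r$, the variable $\sum_jv_ju_j^\top\xi$ is standard Gaussian. Hölder's inequality gives $\sum_jv_jm_j(I)\le3^{1/4}|I|^{3/4}$, and so
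$$\sum_jm_j^2(I)\le3^{1/2}|I|^{3/2}.$$
Every interval $[0,x)\subset[0,1)$ is a disjoint union of dyadic intervals, with at most one of each length $2^{-k}$, $k\ge1$. Therefore
$$\sigma D_j(y)\le\sum_{k\ge1}\bigg\{\sum_{I\text{ dyadic},\,|I|=2^{-k}}m_j^2(I)\bigg\}^{1/2}.$$
Minkowski's inequality now gives $\sigma\{\sum_jD_j^2(y)\}^{1/2}\le3^{1/4}\sum_{k\ge1}2^{-k/4}<7$, which is (F.2).

Write $X_j=X+au_j$. The $j$th probability in the lemma equals $\mathbb E\,\Psi\{\rho X_j+bu_j,c(X_j)\}$. It differs from $\mathbb E\,\Psi\{\rho X_j,c(X_j)\}$ by at most
$$|b|\int_0^1\mathbb E\,D_j\{\rho(X+h_vu_j)\}\,{\rm d}v,\qquad h_v=a+vb/\rho .$$
A Gaussian change of measure and the Cauchy–Schwarz inequality give
$$\mathbb E\,D_j\{\rho(X+hu_j)\}=\mathbb E\big[e^{hu_j^\top X-h^2/2}D_j(\rho X)\big]\le e^{h^2/2}\{\mathbb E\,D_j^2(\rho X)\}^{1/2}.$$
Since $|h_v|\le|a|+2|b|$, (F.2) bounds the average of these differences over $j$ by
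$$7|b|\sigma^{-1}r^{-1/2}e^{(|a|+2|b|)^2/2}.$$

Finally, let $W=r^{-1}\sum_j\exp(au_j^\top X-a^2/2)$. Then
$$\frac1r\sum_j\mathbb E\,\Psi\{\rho X_j,c(X_j)\}=\mathbb E\big[W\,\Psi\{\rho X,c(X)\}\big].$$
This differs from $\mathbb P\{f(Y)<c(X)\}$ by at most $\mathbb E|W-1|$. The terms of $W$ are independent with mean one, so $\mathbb E|W-1|\le r^{-1/2}e^{a^2/2}$. Adding the two bounds proves the lemma. $\square$

### F.4 Proof of Lemma 4

For disjoint sets $\mathcal S$ and $\mathcal T$, block inversion gives
$$H_{\mathcal S\cup\mathcal T}-H_{\mathcal S}=R^\top\big(V_{\mathcal T}-V_{\mathcal T\mathcal S}V_{\mathcal S}^{-1}V_{\mathcal S\mathcal T}\big)^{-1}R\succeq0,\qquad R=\Gamma_{\mathcal T}-V_{\mathcal T\mathcal S}V_{\mathcal S}^{-1}\Gamma_{\mathcal S}.$$
The Schur complement has eigenvalues in $[K_3,K_4]$. Hence
$$K_4^{-1}\sum_{j\in\mathcal T}d_j^2(\mathcal S)\le{\rm tr}(H_{\mathcal S\cup\mathcal T}-H_{\mathcal S})\le K_3^{-1}\sum_{j\in\mathcal T}d_j^2(\mathcal S).\tag{F.3}$$
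Take $n$ so large that $2s\le\ell_n$. Then ${\rm tr}\,H_{\mathcal F}\le K_5/K_3$ whenever $|\mathcal F|\le2s$. It follows that
$$\#\{j\notin\mathcal S:d_j(\mathcal S)\ge\tau/2\}<s\qquad\text{whenever }|\mathcal S|\le s.\tag{F.4}$$
Otherwise, adding $s$ such indices would give a trace of at least $s\tau^2/(4K_4)>K_5/K_3$.

*The population run.* Let $\mathcal S_k$ be its successive sets. If $|\mathcal S_{k-1}|<s$, then $|\mathcal S_k|<2s$ by (F.4). Summing (F.3) over the rounds gives
$$|\mathcal S_k|\tau^2/K_4\le{\rm tr}\,H_{\mathcal S_k}\le K_5/K_3,$$
so $|\mathcal S_k|<s$. By induction, $|\mathcal S^*|<s$, and the run has at most $s$ rounds.

The first round adds every $j$ with $|\Gamma_j|_2>2\tau$. At termination, $d_j(\mathcal S^*)\le2\tau$ for all $j\notin\mathcal S^*$. By (F.3),
$$H_{\mathcal F}\preceq H_{\mathcal F\cup\mathcal S^*}\preceq H_{\mathcal S^*}+4K_3^{-1}\tau^2|\mathcal F|\,I_p .$$
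Monotonicity also gives $H_{\mathcal S^*}\preceq H_{[r]}=\Gamma^\top V^{-1}\Gamma$.

*The sample scores.* By (B.1), $\delta:=|\tilde\Gamma-\Gamma|_\infty+|\tilde V-V|_\infty=O_{\rm p}(\nu)$. In particular, $s\delta\le K_3/2$ w.p.a.1.

On this event, take $|\mathcal S|\le s$, and put $A=V_{\mathcal S}^{-1}\Gamma_{\mathcal S}$ and $\tilde A=\tilde V_{\mathcal S}^{-1}\tilde\Gamma_{\mathcal S}$. We have $\|A\|_2\le C$, $\|\tilde V_{\mathcal S}-V_{\mathcal S}\|_2\le s\delta$ and
$$\tilde A-A=\tilde V_{\mathcal S}^{-1}\{\tilde\Gamma_{\mathcal S}-\Gamma_{\mathcal S}-(\tilde V_{\mathcal S}-V_{\mathcal S})A\}.$$
Thus $\|\tilde A-A\|_2\le Cs\delta$. Since $|V_{j\mathcal S}|_2\le K_4$,
$$|\hat d_j(\mathcal S)-d_j(\mathcal S)|\le p^{1/2}\delta+s^{1/2}\delta\|\tilde A\|_2+K_4\|\tilde A-A\|_2\le Cs\delta .$$
By (6), there is a nonrandom $\epsilon$ with $s\nu\ll\epsilon\ll\tau^5$. So, w.p.a.1, $|\hat d_j(\mathcal S)-d_j(\mathcal S)|\le\epsilon$ for all $|\mathcal S|\le s$ and all $j\notin\mathcal S$.

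*Coupling the two runs.* On this event, induction shows that the two runs coincide unless, in some round $k$ of the population run,
$$|d_j(\mathcal S_{k-1})-\tau_k|\le\epsilon\qquad\text{for some }j\notin\mathcal S_{k-1}.$$
Given $\tau_1,\dots,\tau_{k-1}$, the set $\mathcal S_{k-1}$ is fixed. Since $\epsilon\le\tau/2$ for large $n$, (F.4) shows that fewer than $s$ indices can satisfy this inequality. Each does so with probability at most $2\epsilon/\tau$.

There are at most $s$ rounds, so the total probability is at most $2s^2\epsilon/\tau=O(\epsilon\tau^{-5})\to0$. Hence $\mathbb P(\hat{\mathcal S}=\mathcal S^*)\to1$. $\square$
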